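# Dimension-Free Convergence Speed of Numerical MCMC under Local Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implementation of a Markov chain Monte Carlo (MCMC) algorithm in dimension $d$ makes a small error in every coordinate. General perturbation bounds preserve the convergence speed only if these errors shrink as $d$ grows. We show that for the Langevin algorithm they need not shrink. Let the target be $m$-strongly log-concave and $L$-smooth, with arbitrary dense dependence, and let each drift component carry a bounded error that depends on a few coordinates. The errors may be discontinuous and need not form a gradient. If their local size is $\epsilon$, the perturbed chain converges to its own invariant measure at rate at least $m-100\epsilon\sqrt L$ and has a corresponding spectral gap, in every dimension and for every step size up to $1/L$. The tolerance $m/\sqrt L$ is optimal up to a constant. As an application, a fixed-point Langevin sampler needs a number of fractional bits that does not depend on $d$. We also show what happens without contraction. A spectral gap that survives conditioning protects a sampler against local errors in the density, but not against drift errors slightly larger than $d^{-1/2}$.

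## 1. Introduction

MCMC estimates an expectation $\pi f$ on $\mathbb R^d$ by a time average along a Markov chain with kernel $P$. The convergence speed of the chain determines both the burn-in and the effective sample size. The chain that is actually run has a different kernel $\widehat P$. Cui, Dong, Jasra and Tong [6] distinguish two causes.

1. The transitions are computed inexactly. Then $\widehat P$ is in general not reversible, and its invariant measure $\widehat\pi$ is unknown.
2. The target density is computed inexactly. Then $\widehat P$ is an exact sampler for a known density $\widehat\pi$.

They ask whether $\widehat P$ converges as fast as $P$ and whether its estimates are accurate. For kernels that are $\epsilon$-close in a suitable norm, they show that the ergodicity coefficient deteriorates by $O(\epsilon)$. They obtain the same for the spectral gap when both chains are reversible and $\widehat\pi/\pi$ is uniformly close to one.

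In high dimension the two kernels are usually far apart. Consider the unadjusted Langevin algorithm for $\pi\propto e^{-V}$ with a drift error $b$:

$$\widehat X_{n+1}=\widehat X_n-h\nabla V(\widehat X_n)+h\,b(\widehat X_n)+\sqrt{2h}\,\xi_{n+1}.\tag{1.1}$$

If every component of $b$ has size $\epsilon$, as happens after rounding, then $|b|\approx\epsilon\sqrt d$. Once $\epsilon\sqrt{hd}$ is large, the exact and perturbed steps are almost mutually singular. For strongly convex $V$ the two chains still stay within $O(\epsilon)$ of each other per coordinate, on average. This does not give a convergence rate, because a neighborhood of that size can contain traps that hold the chain for a time exponential in $d$. We therefore ask whether the numerical precision has to grow with the dimension.

Our main result is that it does not, if the exact chain is contractive and the errors are local. Suppose $mI\preceq\nabla^2V\preceq LI$, each component of $b$ depends on at most $s$ coordinates, and each coordinate enters at most $s$ components. Then (1.1) converges at rate at least

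$$m-100\,s\,\epsilon\sqrt L$$

per unit time, whenever this number is positive. This holds both in the ergodicity framework (Theorem 2.3) and in the spectral gap framework (Theorem 3.1). The error needs no continuity, and $V$ needs neither sparsity nor diagonal dominance. An error of size $6m/\sqrt L$ can already make convergence exponentially slow (Proposition 5.1).

Without contraction, the two causes of error behave differently. A spectral gap that survives conditioning is stable under local errors in the density, with a dimension-free tolerance (Theorem 3.3). Under the same hypothesis, a constant drift bias slightly above $d^{-1/2}$ can destroy rapid convergence (Theorem 5.2).

### 1.1. Related literature

The effect of round-off on geometric ergodicity was studied in [18, 3]. Quantitative perturbation bounds appear in [19, 15, 6] and are surveyed in [20]. Their hypotheses measure the error of a whole transition. Lin, Liu and Smith [12] and Lin, Smith and Zhao [13] use graphical structure to show that local errors of order $o(d^{-1/2})$, up to logarithms in [12], leave the invariant measure of a Gibbs sampler close in Hellinger distance. We consider errors of constant size, for which the invariant measures may be almost singular.

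For Langevin algorithms with inexact or low-precision gradients, [8, 22] prove convergence to a Wasserstein neighborhood of $\pi$. Reflection couplings [10] give convergence to $\widehat\pi$ for a bounded error, with a rate that decays exponentially in $\sup|b|^2/m\approx\epsilon^2d/m$. Regularization by noise handles measurable drifts [23], including drifts bounded in a Hilbert space norm [9]. The closest dimension-free result we know is that of Dai Pra and Rœlly [7]. They use a cluster expansion to treat small, irregular, local perturbations of *independent* diffusions on a lattice. Here the unperturbed coordinates may interact strongly and densely.

Our main proof uses gradient commutation in the style of Bakry and Émery [2] and a discrete version of the integration by parts formula in [21]. The passage from a gradient bound to a variance bound follows [16, 14]. The new step is to apply a different change of measure to each partial derivative.

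Theorem 3.3 is a local form of the Holley–Stroock principle [11]. Its proof adapts the trickle-down argument of Oppenheim [17], as developed for localization schemes and field dynamics in [1, 4]; see also the tilting of interactions in [5].

### 1.2. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for the coordinate vectors, and $\|b\|_\infty=\sup_x|b(x)|$. For a random vector $U$, let $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. The symbols $\xi,\xi_n,\zeta_n$ denote independent $N(0,I_d)$ vectors. All functions are Borel measurable. For probability measures, $\mu f=\int f\,d\mu$ and $\operatorname{var}_\mu f=\mu f^2-(\mu f)^2$. We set $\|\mu-\nu\|_{TV}=\sup_{|f|\le1}|\mu f-\nu f|$, and $\mathcal W_1$ is the Euclidean Wasserstein distance.

### 1.3. Organization

Section 2 treats ergodicity and Section 3 treats spectral gaps. Section 4 applies the results to fixed-point arithmetic. Section 5 gives examples of slow convergence. All proofs are in the appendices.

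## 2. The Ergodicity Framework

We allow a general drift $F$. Let $\widehat P$ be the kernel of

$$\widehat X_{n+1}=\widehat X_n+hF(\widehat X_n)+h\,b(\widehat X_n)+\sqrt{2h}\,\xi_{n+1},\tag{2.1}$$

and let $P$ be the kernel for $b=0$.

**Assumption 2.1.** The drift $F$ is continuously differentiable. There are $m>0$ and $L\le1/h$ such that, for all $x$,

$$\|DF(x)\|\le L,\qquad \|I+hDF(x)\|\le1-hm.$$

This holds for $F=-\nabla V$ when $mI\preceq\nabla^2V\preceq LI$ and $h\le1/L$. By the contraction principle, $F$ has a unique zero $x_*$.

We measure an error by how much of it depends on each coordinate.

**Definition 2.2.** A bounded map $b:\mathbb R^d\to\mathbb R^d$ has *local size at most $\epsilon$* if there is a $d\times d$ matrix function $W=(w_1,\dots,w_d)$ such that $\sup_x\|W(x)\|\le\epsilon$ and, for each $i$, the map $b-w_i$ does not depend on $x_i$.

Two rules cover the cases we need.

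- Suppose $|b_j|\le\epsilon_0$ for all $j$, each $b_j$ depends on at most $s$ coordinates, and each coordinate enters at most $s$ components. Take $W_{ji}=b_j$ if $b_j$ depends on $x_i$, and $W_{ji}=0$ otherwise. The Schur test gives local size at most $s\epsilon_0$.
- Local sizes are subadditive. Multiplying $b$ by a constant matrix $B$, possibly dense, multiplies the bound by $\|B\|$.

**Theorem 2.3.** *Suppose Assumption 2.1 holds, $b$ has local size at most $\epsilon$, and*

$$\widehat m:=m-100\,\epsilon\sqrt L>0.$$

*Then for all $x,y\in\mathbb R^d$ and $n\ge0$,*

$$\max\Big\{\mathcal W_1(\delta_x\widehat P^{n+1},\delta_y\widehat P^{n+1}),\ \sqrt h\,\|\delta_x\widehat P^{n+1}-\delta_y\widehat P^{n+1}\|_{TV}\Big\}\le2e^{-\widehat mhn}\big(|x-y|+2h\|b\|_\infty\big).\tag{2.2}$$

*Moreover, $\widehat P$ has a unique invariant probability measure $\widehat\pi$, and*

$$\|\delta_x\widehat P^{n+1}-\widehat\pi\|_{TV}\le\frac{2e^{-\widehat mhn}}{\sqrt h}\Big(|x-x_*|+\sqrt{2d/m}+\frac{3\|b\|_\infty}{m}\Big).\tag{2.3}$$

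Thus for $\epsilon\le m/(200\sqrt L)$ the perturbed chain keeps at least half of the contraction rate $m$. If also $\|b\|_\infty\le\epsilon\sqrt d$, it mixes from $x_*$ in $O\big((hm)^{-1}\log(2d/(hm))\big)$ steps. The tolerance does not deteriorate as $h\to0$.

Some form of locality is necessary. Take $F(x)=-x$ and $b_j(x)=\epsilon_0\operatorname{sgn}(\sum_ix_i)$ for all $j$. Then $d^{-1/2}\sum_ix_i$ is a one-dimensional chain with two wells at $\pm\epsilon_0\sqrt d$.

The proof follows the gradient of a test function along the chain. For the $i$th partial derivative we switch to the chain with error $b-w_i$. That chain is smooth in $x_i$, so we can integrate by parts in this direction. Its drift differs from the true one by at most $\epsilon$ in Euclidean norm, rather than $\epsilon\sqrt d$, so its likelihood ratio stays close to one for a time $1/L$. Each coordinate pays for its own change of measure, and these costs add in squares.

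## 3. The Spectral Gap Framework

For a kernel $Q$ with invariant measure $\mu$, not necessarily reversible, we use the definition from [6]:

$$\kappa(Q)=1-\sup\Big\{\frac{\operatorname{var}_\mu(Qf)}{\operatorname{var}_\mu f}:f\in L^2(\mu),\ \operatorname{var}_\mu f>0\Big\}.$$

### 3.1. Perturbed transitions

The chain (2.1) has a spectral gap with respect to its own invariant measure. This requires no reversibility and no bound on a density ratio.

**Theorem 3.1.** *Under the conditions of Theorem 2.3,*

$$\kappa(\widehat P)\ge\frac{h\widehat m}{15},\qquad \operatorname{var}_{\widehat\pi}(\widehat P^{n+1}f)\le12\,e^{-2\widehat mhn}\operatorname{var}_{\widehat\pi}f$$

*for all $f\in L^2(\widehat\pi)$ and $n\ge0$. In addition, every Lipschitz $f$ satisfies*

$$\operatorname{var}_{\widehat\pi}f\le\frac{30}{\widehat m}\,\widehat\pi|\nabla f|^2.$$

The gap gives non-asymptotic error bounds for the estimator $\widehat f_n=\frac1n\sum_{k=1}^nf(\widehat X_k)$.

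**Proposition 3.2.** *Under the same conditions, let $\widehat X_0\sim\widehat\pi$. For $f\in L^2(\widehat\pi)$,*

$$\mathbb E(\widehat f_n-\widehat\pi f)^2\le\frac{60}{nh\widehat m}\operatorname{var}_{\widehat\pi}f.$$

*If $F=-\nabla V$, $\pi\propto e^{-V}$, $|b_j|\le\epsilon_0$ for all $j$, and $f$ is $d^{-1/2}$-Lipschitz, then*

$$\mathbb E(\widehat f_n-\pi f)^2\le\frac{(\epsilon_0+1.65L\sqrt h)^2}{m^2}+\frac{1800}{nhd\,\widehat m^2}.$$

The second bound applies to spatial averages $f(x)=\frac1d\sum_if_i(x_i)$ with 1-Lipschitz $f_i$. Its bias term is essentially that of [8]. The variance term is what Theorem 3.1 adds.

### 3.2. Perturbed densities

For errors in the density, contraction can be replaced by a spectral hypothesis. Let $\pi$ be a positive density with respect to a product measure on $\Omega_1\times\dots\times\Omega_d$, integrable on every coordinate slice. A *pinning* of $\pi$ is the conditional law obtained by fixing some coordinates, possibly none, at arbitrary values. Let $\lambda(\pi)$ be the largest $\lambda\in[0,1]$ such that

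$$\lambda\operatorname{var}_\mu f\le\sum_{i=1}^d\mu(f-f_i)^2\tag{3.1}$$

for every pinning $\mu$ and all bounded $f,f_1,\dots,f_d$ with $f_i$ independent of $x_i$. The minimum of the right side over the $f_i$ is $d$ times the Dirichlet form of the random scan Gibbs sampler. So $\lambda(\pi)$ is the worst relaxation rate per sweep among the pinnings.

Consider a numerical density

$$\widehat\pi(x)\propto\pi(x)\exp\Big(\sum_Au_A(x_A)\Big),\qquad\epsilon=\max_i\sum_{A\ni i}|A|\,(\sup u_A-\inf u_A),\tag{3.2}$$

where $A$ ranges over nonempty sets of coordinates and the $u_A$ are bounded.

**Theorem 3.3.** *In the setting of (3.2),*

$$|\lambda(\widehat\pi)-\lambda(\pi)|\le\epsilon.$$

*Moreover, suppose $\epsilon<\lambda(\pi)$. If a bounded function $f$ and a function $q\ge0$ satisfy $\operatorname{var}_\mu f\le\mu q$ for every pinning $\mu$ of $\pi$, then*

$$\Big(1-\frac{\epsilon}{\lambda(\pi)}\Big)\operatorname{var}_{\widehat\pi}f\le\widehat\pi q.$$

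The first bound has the form of the gap estimate in [6], although $\widehat\pi/\pi$ may now vary by a factor exponential in $d$. The second transfers other Poincaré inequalities, such as those of reversible diffusions.

## 4. Application: The Langevin Algorithm in Fixed-Point Arithmetic

Consider a posterior with a Gaussian prior and local observations,

$$V(x)=\tfrac12x^\top Hx+\Phi(x),\qquad0\preceq H\preceq LI,\qquad mI\preceq\nabla^2V\preceq LI.$$

The matrix $H$ may be dense. Assume that each $\partial_j\Phi$ depends on at most $s$ coordinates and each coordinate enters at most $s$ of these derivatives.

Let $[\,\cdot\,]$ round each coordinate to the nearest multiple of $\delta$. Let $\widehat g_j$ be any routine that reads only the coordinates needed for $\partial_j\Phi$ and returns it with absolute error at most $\tau$. The implemented chain on $\delta\mathbb Z^d$ is

$$X_{n+1}=\big[(I-hH)X_n-h\widehat g(X_n)+\sqrt{2h}\,\xi_{n+1}\big],\qquad h\le1/L.\tag{4.1}$$

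The sum is accumulated exactly and rounded once. If $H=0$ and $h\widehat g$ is grid-valued, (4.1) is integer arithmetic driven by rounded Gaussians.

**Proposition 4.1.** *Suppose*

$$\tau\le\frac{m}{400\,s\sqrt L},\qquad\delta\le\frac{hm}{400\,s^{3/2}\sqrt L}.$$

*Then (4.1) has a unique invariant measure and a spectral gap of at least $hm/30$. It converges in total variation at rate at least $hm/2$ per step.*

In units where $L=1$, it suffices to keep $\log_2\frac1{hm}+\frac32\log_2s+9$ fractional bits, rounded up, whatever the dimension.

## 5. Examples of Slow Convergence

### 5.1. The tolerance is sharp

**Proposition 5.1.** *Let $0<m\le L/25$ and $h=1/L$. For every $d$ there are a Gaussian target with $mI\preceq\nabla^2V\preceq LI$ and an error of local size at most $6m/\sqrt L$ such that, for $x=\sqrt{2/L}\,(1,\dots,1)$,*

$$\|\delta_x\widehat P^n-\delta_{-x}\widehat P^n\|_{TV}\ge2-8n\exp\Big(-\frac{dm^2}{2L^2}\Big).$$

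So the worst-case mixing time passes from logarithmic to exponential in $d$ at local size of order $m/\sqrt L$.

### 5.2. A spectral gap does not control drift errors

One might hope that the hypothesis of Theorem 3.3 also protects against drift errors. It does not, even for $\pi=N(0,I_d)$. Consider the preconditioned Langevin diffusion

$$dX_t=\big(\Sigma\nabla\log\pi+\operatorname{div}\Sigma+b\big)(X_t)\,dt+\sqrt{2\Sigma(X_t)}\,dB_t,\tag{5.1}$$

with semigroup $\widehat P_t$. For $b=0$ it is reversible with respect to $\pi$, with Dirichlet form $\pi(\nabla f^\top\Sigma\nabla f)$.

**Theorem 5.2.** *For every $\theta\in(0,1)$ there is $k$ such that the following holds for infinitely many $d$ and every $\epsilon_0>0$. There is a smooth matrix function $I\preceq\Sigma\preceq14I$ with at most $k+2$ nonzero entries per row, all constant except $\Sigma_{11}=\Sigma_{11}(x_1)$, with two properties.*

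1. *For $\pi=N(0,I_d)$, every $\widehat\pi$ as in (3.2) with $\epsilon<1$, and every bounded smooth $f$,*
$$(1-\epsilon)\operatorname{var}_{\widehat\pi}f\le\widehat\pi(\nabla f^\top\Sigma\nabla f).$$
2. *For $\pi=N(0,I_d)$ and the constant error $b=(\epsilon_0,\dots,\epsilon_0)$, there are laws $\nu_j=N(z_j,I_d)$ with $|z_j|\le\epsilon_0\sqrt d$, $j=0,1$, such that*
$$\|\nu_0\widehat P_t-\nu_1\widehat P_t\|_{TV}\ge2-C(1+t)\exp(-c\,\epsilon_0^2d^{1-\theta}),$$
*where $c,C>0$ are universal.*

The same sampler therefore tolerates density errors of constant size, while a drift bias $d^{-1/2+\theta}$ slows it down for a time of order $\exp(cd^{\theta})$. The exponent $1/2$ is the right one. If $\epsilon_0\sqrt d<1$, the usual energy estimate and the Gaussian Poincaré inequality give

$$\tfrac{d}{dt}\operatorname{var}_\pi(\widehat P_tf)\le-2(1-\epsilon_0\sqrt d)\operatorname{var}_\pi(\widehat P_tf).$$

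## 6. Conclusion

Contractive Langevin chains keep their convergence speed under local errors up to order $m/\sqrt L$, in both frameworks and in every dimension. A spectral gap under all pinnings gives a dimension-free tolerance for errors in the density, but not for errors in the transitions.

Our transition results assume bounded absolute errors and exact Gaussian variables before rounding. They do not cover overflow, relative floating-point errors, or an inexact Metropolis correction. We also do not know whether the failure in Theorem 5.2 can occur for the single-site Gibbs sampler.

## Appendix A. Proofs for the ergodicity framework

Divide the state by $\sqrt h$. The chain becomes $X_{n+1}=\widehat T(X_n)+\sqrt2\,\xi_{n+1}$, where

$$T(x)=x+\sqrt h\,F(\sqrt h\,x),\qquad\widehat T(x)=T(x)+\sqrt h\,b(\sqrt h\,x).$$

Set

$$\gamma=hm,\quad\ell=hL,\quad\omega=\sqrt h\,\epsilon,\quad\widehat\gamma=h\widehat m=\gamma-100\,\omega\sqrt\ell.$$

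The Jacobian $J=DT$ satisfies $\|J\|\le1-\gamma$ and $\|J-I\|\le\ell$, so $\gamma\le\ell\le1$. Put $N=\lfloor1/\ell\rfloor$ and $a=\omega\sqrt N$. Since $\widehat\gamma>0$, we have $\omega\le a\le1/100$.

Rescale the $w_i$ in the same way as $b$, and let $T^i=\widehat T-w_i$. Then $T^i$ is continuously differentiable in $x_i$, and

$$\partial_iT^i=Je_i,\qquad|w_i|\le\omega,\qquad\sum_i\langle w_i,v\rangle^2\le\omega^2|v|^2\quad(v\in\mathbb R^d).\tag{A.1}$$

We split the noise into two halves. Define

$$Gf(z)=\mathbb Ef(z+\xi),\qquad Kf=(Gf)\circ\widehat T,\qquad K^if=(Gf)\circ T^i,$$

$$R=GK,\qquad R^i=GK^i,\qquad D_i=K-K^i.$$

Then $\widehat P=KG$ and $\widehat P^{n+1}=KR^nG$. Let $\mathcal C$ be the class of $C^1$ functions with bounded gradient. For $f\in\mathcal C$, the function $Kf$ is a Lipschitz function plus a bounded one, so $Rf\in\mathcal C$.

**Lemma A.1.** *For $f\in\mathcal C$,*

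$$\sum_i(D_if)^2\le\omega^2e^{\omega^2}K|\nabla f|^2,\qquad\sum_i(\partial_iK^if)^2\le e^{\omega^2}K|\nabla f|^2.$$

*Proof.* For bounded $\phi$ we have $G\phi(y-w)=\mathbb E[\phi(y+\xi)e^{-\langle w,\xi\rangle-|w|^2/2}]$. By Cauchy–Schwarz,

$$\big(G\phi(y-w)\big)^2\le e^{\omega^2}G(\phi^2)(y)\qquad\text{for }|w|\le\omega.\tag{A.2}$$

Fix $x$ and let $y=\widehat T(x)$. Then

$$D_if(x)=\int_0^1G\phi_i\big(y-t\,w_i(x)\big)\,dt,\qquad\partial_iK^if(x)=G\psi_i\big(y-w_i(x)\big),$$

where $\phi_i=\langle w_i(x),\nabla f\rangle$ and $\psi_i=\langle J(x)e_i,\nabla f\rangle$. Apply (A.2) and sum over $i$, using $\sum_i\phi_i^2\le\omega^2|\nabla f|^2$ and $\sum_i\psi_i^2\le|\nabla f|^2$. ∎

Realize the chain with kernel $R$ as

$$Z_0=z,\qquad X_k=Z_k+\zeta_k,\qquad Z_{k+1}=\widehat T(X_k)+\xi_{k+1}.$$

For each coordinate $i$ define the likelihood ratio

$$M^i_k=\prod_{j<k}\exp\Big(-\langle w_i(X_j),\xi_{j+1}\rangle-\tfrac12|w_i(X_j)|^2\Big).$$

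Let $\mathbb P^i$ be the law with density $M^i_N$. Up to time $N$, the vectors $\zeta_j$ and $\xi'_{j+1}=\xi_{j+1}+w_i(X_j)$ are independent standard Gaussians under $\mathbb P^i$. Hence $(Z_k)$ has kernel $R^i$ under $\mathbb P^i$.

Let $\widetilde M^i_k$ be the same martingale with $2w_i$ in place of $w_i$. Then

$$(M^i_k)^2\le e^{k\omega^2}\widetilde M^i_k,\qquad\text{so}\qquad\|M^i_k-1\|_2^2\le e^{a^2}-1\quad(k\le N).\tag{A.3}$$

**Lemma A.2.** *For bounded measurable $\phi$ and $0\le k<N$,*

$$\big|(R^i)^k\partial_iG\phi(z)\big|\le\frac{2e^{k\omega^2/2}}{\sqrt{k+1}}\,\|\phi(X_k)\|_2,$$

*where the norm is taken under the original law.*

*Proof.* Under $\mathbb P^i$ we have $X_0=z+\zeta_0$ and $X_j=T^i(X_{j-1})+\xi'_j+\zeta_j$. Given the $\xi'_j$, the density of $(X_0,\dots,X_k)$ is proportional to $\exp(-\frac12\sum_j|\zeta_j|^2)$, with each $\zeta_j$ expressed through these relations.

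Let $t_j=(j+1)/(k+1)$. By (A.1), this density is continuously differentiable along every line with direction $(t_0e_i,\dots,t_ke_i)$. Its logarithmic derivative in that direction is $-S$, where

$$S=\langle\zeta_0,t_0e_i\rangle+\sum_{j=1}^k\big\langle\zeta_j,\ t_je_i-t_{j-1}J(X_{j-1})e_i\big\rangle.$$

For $\phi\in C_c^\infty$, integration by parts along these lines gives

$$(R^i)^k\partial_iG\phi(z)=\mathbb E^i[\partial_i\phi(X_k)]=\mathbb E^i[S\,\phi(X_k)]=\mathbb E[M^i_kS\,\phi(X_k)].$$

The first and last expressions are integrals of $\phi$ against finite signed measures. They therefore agree for all bounded measurable $\phi$.

Each vector paired with a $\zeta_j$ in $S$ has length at most $\frac1{k+1}+\ell\le\frac2{k+1}$. Under the law with density $\widetilde M^i_k$, each $\zeta_j$ is still standard Gaussian and independent of the past. So (A.3) gives

$$\mathbb E(M^i_kS)^2\le e^{k\omega^2}\,\mathbb E[\widetilde M^i_kS^2]\le\frac{4e^{k\omega^2}}{k+1}.$$

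The claim follows from Cauchy–Schwarz. ∎

The next lemma is the main estimate.

**Lemma A.3.** *For $f\in\mathcal C$ and $n\ge0$,*

$$|\nabla R^nf|^2\le4e^{-2\widehat\gamma n}R^n|\nabla f|^2.$$

*Proof.* Write $f_n=R^nf$, $u_n=\nabla f_n$ and $J_k=J(X_k)$. We compare $u_n$ with the expression obtained by ignoring the derivative of the error,

$$v_n(z)=\mathbb E\big[J_0^\top\cdots J_{n-1}^\top\nabla f(Z_n)\big],\qquad|v_n|\le e^{-\gamma n}(R^n|\nabla f|^2)^{1/2}.\tag{A.4}$$

We show by induction that, at every point,

$$|u_n-v_n|\le8a(1+\ell)^n\,(R^n|\nabla f|^2)^{1/2}\qquad(0\le n\le N).\tag{A.5}$$

The coefficient here is at most $8ea\le22a<1/4$. The case $n=0$ is trivial.

Fix $1\le n\le N$ and $z$, and assume (A.5) for all smaller indices. Put

$$U_k=u_{n-k}(Z_k),\qquad V_k=v_{n-k}(Z_k),\qquad Q=(R^n|\nabla f|^2(z))^{1/2}.$$

The Markov property, (A.4) and the induction hypothesis give, for $1\le k\le n$,

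$$\|U_k-V_k\|_2\le8a(1+\ell)^{n-k}Q,\qquad\|U_k\|_2\le\tfrac54Q.\tag{A.6}$$

**Step 1: a formula for each partial derivative.** Differentiate $f_{j+1}=R^if_j+GD_if_j$ in the $i$th coordinate. By (A.1),

$$\partial_if_{j+1}(z)=R^i\partial_if_j(z)+\mathbb E^i\big[\big((J_0-I)^\top u_j(Z_1)\big)_i\big]+\partial_iGD_if_j(z).$$

Iterating this identity and returning to the original law yields

$$(U_0)_i=\mathbb E[M^i_n(U_n)_i]+\sum_{k<n}\mathbb E\big[M^i_{k+1}\big((J_k-I)^\top U_{k+1}\big)_i\big]+\sum_{k<n}(R^i)^k\partial_iGD_if_{n-k-1}(z).\tag{A.7}$$

**Step 2: removing the changes of measure.** Define $r\in\mathbb R^d$ by

$$U_0=\mathbb EU_n+\sum_{k<n}\mathbb E\big[(J_k-I)^\top U_{k+1}\big]+r.\tag{A.8}$$

For any random vector $Y$, Cauchy–Schwarz in each coordinate and (A.3) give

$$\sum_i\big(\mathbb E[(M^i_k-1)Y_i]\big)^2\le(e^{a^2}-1)\,\|Y\|_2^2.$$

Since $n\ell\le1$, the first two terms of (A.7) contribute at most $2\sqrt{e^{a^2}-1}\cdot\frac54Q$ to $|r|$.

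For the third term, apply Lemma A.2 in each coordinate and then Lemma A.1:

$$\Big(\sum_i\big((R^i)^k\partial_iGD_if_{n-k-1}(z)\big)^2\Big)^{1/2}\le\frac{2\omega\,e^{(k+1)\omega^2/2}}{\sqrt{k+1}}\,\|U_{k+1}\|_2.$$

The sum over $k<n$ is at most $4ae^{a^2/2}\cdot\frac54Q$. As $a\le1/100$,

$$|r|\le\tfrac54\big(2\sqrt{e^{a^2}-1}+4ae^{a^2/2}\big)Q\le8aQ.$$

**Step 3: closing the induction.** We have $\mathbb EV_k=\mathbb E[J_k^\top V_{k+1}]$. By telescoping, $V$ satisfies (A.8) with $r=0$. Also $V_n=U_n$. Subtracting and using (A.6),

$$|U_0-V_0|\le\ell\sum_{j<n}8a(1+\ell)^jQ+8aQ=8a(1+\ell)^nQ.$$

This proves (A.5).

**Step 4: iteration.** For $n\le N$ we have $\gamma n\le1$. So (A.4) and (A.5) give

$$|\nabla R^nf|\le(e^{-\gamma n}+22a)(R^n|\nabla f|^2)^{1/2}\le(1+60a)e^{-\gamma n}(R^n|\nabla f|^2)^{1/2}.$$

Since $N\ge1/(2\ell)$, we have $60a\le60\sqrt2\,N\omega\sqrt\ell\le100N\omega\sqrt\ell$. A block of $N$ steps therefore contributes a factor at most $e^{-\widehat\gamma N}$. A final block of $n<N$ steps contributes at most $2e^{-\widehat\gamma n}$. These pointwise inequalities compose, which proves the lemma. ∎

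*Proof of Theorem 2.3.* In the rescaled variables, $\widehat P^{n+1}f=(GR^nGf)\circ\widehat T$. If $f$ is 1-Lipschitz, or if $|f|\le1$, then $|\nabla Gf|\le1$. Lemma A.3 gives

$$|\widehat P^{n+1}f(x)-\widehat P^{n+1}f(y)|\le2e^{-\widehat\gamma n}|\widehat T(x)-\widehat T(y)|.$$

Undoing the scaling proves (2.2).

Integrate (2.2) over $y\sim\delta_x\widehat P$. The sequence $\delta_x\widehat P^n$ is then Cauchy in total variation. Its limit $\widehat\pi$ is invariant and does not depend on $x$, so it is the only invariant probability measure.

Now run the exact chain $X_n$ and the perturbed chain $\widehat X_n$ from $x_*$ with the same noise, in the original variables. Assumption 2.1 and induction give

$$\mathbb E|X_n-x_*|^2\le2d/m,\qquad|\widehat X_n-X_n|\le\|b\|_\infty/m.\tag{A.9}$$

Hence $\int|y-x_*|\,\widehat\pi(dy)\le\sqrt{2d/m}+\|b\|_\infty/m$. Integrating (2.2) over $y\sim\widehat\pi$ and using $h\le1/m$ proves (2.3). ∎

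## Appendix B. Proofs for the spectral gap framework

*Proof of Theorem 3.1.* We use the variables and notation of Appendix A. Let $\Gamma f=\widehat Pf^2-(\widehat Pf)^2$ be the one-step variance.

Take $g\in\mathcal C$ and $X\sim N(\widehat T(x),2I)$. By the Efron–Stein inequality, the variance of $Kg(X)$ is at most the sum over $i$ of its expected variance in the coordinate $X_i$. In the $i$th term, write $Kg=K^ig+D_ig$ and apply the one-dimensional Gaussian Poincaré inequality to $K^ig$. Together with Lemma A.1, this gives

$$\Gamma(Kg)(x)\le\sum_i\big(\sqrt2\,\|\partial_iK^ig(X)\|_2+\|D_ig(X)\|_2\big)^2\le(\sqrt2+\omega)^2e^{\omega^2}\,\widehat PK|\nabla g|^2(x).$$

The last coefficient is less than $3$.

Let $f$ be bounded. Since $\nabla Gf(z)=\mathbb E[\xi f(z+\xi)]$, Bessel's inequality gives $|\nabla Gf|^2\le Gf^2-(Gf)^2$. By Jensen's inequality, $K|\nabla Gf|^2\le\Gamma f$. Choose $g=R^nGf$, and use Lemma A.3 and $KR^n=\widehat P^nK$:

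$$\Gamma(\widehat P^{n+1}f)\le12e^{-2\widehat\gamma n}\,\widehat P^{n+1}\Gamma f.\tag{B.1}$$

We have $\widehat\pi\Gamma f=\operatorname{var}_{\widehat\pi}f-\operatorname{var}_{\widehat\pi}(\widehat Pf)$, and $\widehat P^jf\to\widehat\pi f$ pointwise by Theorem 2.3. Therefore

$$\operatorname{var}_{\widehat\pi}f=\sum_{j\ge0}\widehat\pi\,\Gamma(\widehat P^jf).$$

Applying (B.1) to each $\widehat P^jf$ and summing gives the decay of the variance. Applying it to $f$ and summing over $n$ gives, since $\widehat\gamma\le1$,

$$\operatorname{var}_{\widehat\pi}f\le\Big(1+\frac{12}{1-e^{-2\widehat\gamma}}\Big)\widehat\pi\Gamma f\le\frac{15}{\widehat\gamma}\,\widehat\pi\Gamma f.$$

This is the bound on $\kappa(\widehat P)$. Both bounds extend to $L^2(\widehat\pi)$ by density. In the original variables, the Gaussian Poincaré inequality gives $\Gamma f\le2h\,\widehat P|\nabla f|^2$. The last claim follows, after truncating $f$ if it is unbounded. ∎

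*Proof of Proposition 3.2.* The correlation at lag $k$ is at most $\rho^k$, where $\rho=(1-\kappa(\widehat P))^{1/2}$. The variance of $\widehat f_n$ is therefore at most

$$\frac{1+\rho}{n(1-\rho)}\operatorname{var}_{\widehat\pi}f\le\frac{4}{n\,\kappa(\widehat P)}\operatorname{var}_{\widehat\pi}f.$$

This proves the first claim.

For the second, Theorem 3.1 gives $\operatorname{var}_{\widehat\pi}f\le30/(\widehat md)$. Let $\pi_h$ be the invariant measure of $P$. Letting $n\to\infty$ in (A.9) gives $\mathcal W_1(\widehat\pi,\pi_h)\le\epsilon_0\sqrt d/m$. For $mI\preceq\nabla^2V\preceq LI$ and $h\le2/(m+L)$, Theorem 1 of [8] bounds the quadratic Wasserstein distance between $\pi_h$ and $\pi$ by $1.65(L/m)\sqrt{hd}$. Adding the squared bias to the variance completes the proof. ∎

*Proof of Theorem 3.3.* Suppose $\eta:=\epsilon/\lambda(\pi)<1$. Subtract constants so that $\inf u_A=0$, and put $U=\sum_Au_A$. Call a pair $(f,q)$ *admissible* if $f$ is bounded, $q\ge0$, and $\operatorname{var}_\mu f\le\mu q$ for every pinning $\mu$ of $\pi$.

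For bounded functions $g_A(x_A)$, inequality (3.1) and Cauchy–Schwarz give

$$\lambda(\pi)\operatorname{var}_\mu\Big(\sum_Au_Ag_A\Big)\le\sum_i\mu\Big(\sum_{A\ni i}u_Ag_A\Big)^2\le\epsilon\sum_i\sum_{A\ni i}\frac{\mu(u_Ag_A^2)}{|A|}.$$

So the pair $\big(\sum_Au_Ag_A,\ \eta\sum_Au_Ag_A^2\big)$ is admissible.

Fix an integer $n$. For $0\le k\le n$, let $\mu_k\propto(1+U/n)^k\mu$ and $C_k=(1-k\eta/n)^{-1}$. We claim that

$$\operatorname{var}_{\mu_k}f\le C_k\,\mu_kq\tag{B.2}$$

for all admissible pairs and all pinnings $\mu$. This holds for $k=0$.

Assume it for $k$. Let $\nu=\mu_k$, $\bar f=f-\nu f$ and $g_A=\nu(\bar f\mid x_A)$. Set $E=\sum_A\nu(u_Ag_A^2)$. Applying (B.2) to the pair above gives

$$E=\nu\Big(\bar f\sum_Au_Ag_A\Big)\le\big(C_k\,\eta\,E\operatorname{var}_\nu f\big)^{1/2},$$

so $E\le C_k\eta\operatorname{var}_\nu f$.

Conditioning $\nu$ on $x_A$ produces $\mu'_k$ for another pinning $\mu'$. Thus (B.2) also gives

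$$\nu(u_A\bar f^2)\le C_k\,\nu(u_Aq)+\nu(u_Ag_A^2).$$

Combining these bounds,

$$\nu\big((1+U/n)\bar f^2\big)\le C_k(1+C_k\eta/n)\,\nu\big((1+U/n)q\big).$$

Divide by $\nu(1+U/n)$ and use $C_k(1+C_k\eta/n)\le C_{k+1}$. This proves (B.2) for $k+1$.

Take $k=n$ and let $n\to\infty$. Since $U$ is bounded, we obtain $(1-\eta)\operatorname{var}_{\widehat\mu}f\le\widehat\mu q$ for every pinning $\widehat\mu$ of $\widehat\pi$. This contains the second claim. The choice $q=\lambda(\pi)^{-1}\sum_i(f-f_i)^2$ gives $\lambda(\widehat\pi)\ge\lambda(\pi)-\epsilon$, an inequality that is trivial when $\epsilon\ge\lambda(\pi)$. Exchanging $\pi$ and $\widehat\pi$ proves the first claim. ∎

## Appendix C. Verification for fixed-point arithmetic

*Proof of Proposition 4.1.* We have $X_n=[Y_n]$, where $Y_0=X_0$ and $Y_n$ follows (1.1) with

$$b(y)=h^{-1}(I-hH)([y]-y)+\nabla\Phi(y)-\widehat g([y]).$$

Since $\|I-hH\|\le1$, the first term has local size at most $\delta/(2h)$. The assumptions imply $\|\nabla^2\Phi\|\le L$, so each component of the remaining part is bounded by $\tau+L\sqrt s\,\delta/2$. The local size of $b$ is thus at most

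$$\frac{\delta}{2h}+s\Big(\tau+\frac{L\sqrt s\,\delta}{2}\Big)\le s\tau+\frac{s^{3/2}\delta}{h}\le\frac{m}{200\sqrt L}.$$

Theorems 2.3 and 3.1 apply to $Y_n$ with $\widehat m=m/2$.

The kernel of $Y_n$ depends on $y$ only through $[y]$. Its restriction to functions of $[y]$ is the kernel of $X_n$. Total variation convergence and the bound on the spectral gap therefore pass to $X_n$. ∎

## Appendix D. Verification for the examples

*Proof of Proposition 5.1.* Let $\Pi$ be the orthogonal projection onto $(1,\dots,1)$. Take the centered Gaussian with precision $L(I-\Pi)+m\Pi$, and let $b_i(x)=6mL^{-1/2}\operatorname{sgn}(x_i)$. Put $\gamma=m/L\le1/25$. In the variables $y=x\sqrt{L/2}$, one step is

$$y_i'=(1-\gamma)\bar y+3\sqrt2\,\gamma\operatorname{sgn}(y_i)+\xi_i,$$

where $\bar y$ is the average of the $y_i$ and the $\xi_i$ are independent $N(0,1)$ variables. Let $\bar s$ be the average of the signs $\operatorname{sgn}(y_i)$.

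Suppose $\bar y\ge1$ and $\bar s\ge1/2$. Then $\bar y'$ is Gaussian with variance $1/d$ and mean at least $1+\gamma$. Hence $\mathbb P(\bar y'<1)\le e^{-d\gamma^2/2}$.

The $y_i'$ are independent with means at least $0.79$, so $\mathbb E\operatorname{sgn}(y_i')\ge0.55$. Hoeffding's inequality gives $\mathbb P(\bar s'<1/2)\le e^{-d/800}\le e^{-d\gamma^2/2}$.

The chain started from $x$ thus keeps $\bar y\ge1$ for $n$ steps, except with probability $2ne^{-d\gamma^2/2}$. The symmetric statement holds from $-x$. Testing against $\operatorname{sgn}(\bar y)$ proves the claim. ∎

*Proof of Theorem 5.2.* Choose an integer $k$ with $k^\theta\ge9$. Index the coordinates by the complete $k$-ary tree of depth $n$, with root $1$, so that $d\le2k^n$. Its adjacency matrix $\mathsf A$ satisfies $\|\mathsf A\|\le2\sqrt k$. Define

$$\Sigma_0=3I-k^{-1/2}\mathsf A,\qquad\Sigma_1=\Sigma_0+9e_1e_1^\top,\qquad z_j=\Sigma_j^{-1}b.$$

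Then $I\preceq\Sigma_0\preceq\Sigma_1\preceq14I$ and $|z_j|\le\epsilon_0\sqrt d$.

All terms of the series $\Sigma_0^{-1}=\frac13\sum_{p\ge0}(\mathsf A/(3\sqrt k))^p$ have nonnegative entries. Keeping only the direct paths from the root to the leaves gives

$$r:=(z_0)_1\ge\frac{\epsilon_0}{3}\Big(\frac k9\Big)^{n/2},\qquad r^2\ge\frac{\epsilon_0^2\,d^{1-\theta}}{18}.$$

Also $(\Sigma_0^{-1})_{11}\ge1/3$. By the Sherman–Morrison formula,

$$(z_1)_1=\frac{r}{1+9(\Sigma_0^{-1})_{11}}\le\frac r4.$$

Let $\alpha:\mathbb R\to[0,9]$ be smooth, equal to $9$ on $(-\infty,r/2]$ and equal to $0$ on $[3r/4,\infty)$. Set $\Sigma(x)=\Sigma_0+\alpha(x_1)e_1e_1^\top$.

**For Claim 1,** the Efron–Stein inequality gives $\lambda(\pi)=1$, and every pinning satisfies $\operatorname{var}_\mu f\le\mu|\nabla f|^2$. Apply Theorem 3.3 with $q=|\nabla f|^2$ and use $\Sigma\succeq I$.

**For Claim 2,** consider the slab $O_j=\{x:|x_1-(z_j)_1|<r/4\}$. On $O_j$, equation (5.1) coincides with

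$$dY_t=-\Sigma_j(Y_t-z_j)\,dt+\sqrt{2\Sigma_j}\,dB_t,$$

which has invariant law $\nu_j=N(z_j,I_d)$. Start both processes from the same sample of $\nu_j$ and use the same noise. They agree until they leave $O_j$.

On any unit time interval, $\sup|(Y_t-z_j)_1|$ is at most the sum of three terms:

- the absolute value of a standard Gaussian;
- the time integral of the absolute value of a centered Gaussian process with standard deviation at most $14$;
- $\sqrt{24}$ times the maximal displacement of a standard Brownian motion over that interval.

Each is sub-Gaussian with a universal constant, the second by Jensen's inequality. By stationarity and a union bound, the process is outside $O_j$ at some time in $[0,t]$ with probability at most $C(1+t)e^{-cr^2}$. The slabs $O_0$ and $O_1$ are disjoint, so the claim follows. ∎
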